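# Binary Choice Models with One More Period than Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static binary choice panels with $d$ fixed effects per individual and conditionally independent outcomes. We ask when $d+1$ periods suffice to difference out the effects, as they do in a linear regression. Suppose that the choice probability is continuously differentiable in the effects and that $d+4$ covariate values satisfy a rank condition. Then a moment restriction exists at every covariate path of length $d+1$ if and only if the choice probability is a ratio of two linear forms in a $(d+1)$-dimensional transformation of the effects. No index structure is imposed. On longer paths satisfying the rank condition, these models have the largest possible number of moment restrictions. As a by-product, under support conditions and for exponents outside finitely many hyperplanes, the moment condition of Davezies, D'Haultfœuille and Mugnier (2023) is efficient with $\tau$ exponentials and $\tau+1$ periods, for every $\tau$. We apply the results to a logit model with individual-specific misreporting rates.

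## 1 Introduction

Consider a panel $(Y_{it},X_{it})_{t=1,\dots,T}$ of binary outcomes and covariates. Given $X_i=(X_{i1},\dots,X_{iT})$ and an unobserved $\alpha_i\in\mathbb R^d$, the outcomes are independent over time and
$$\mathbb P(Y_{it}=1\mid X_i,\alpha_i)=p(X_{it},\alpha_i).\tag{1.1}$$
The function $p$ may depend on common parameters, and the distribution of $\alpha_i$ given $X_i$ is unrestricted. The classical case is $d=1$ and $p(x,\gamma)=F(x'\beta_0+\gamma)$. If $F$ is logistic, two periods eliminate $\gamma$ (Rasch, 1960). Under regularity conditions, no other $F$ guarantees regular root-$n$ estimation from two periods (Chamberlain, 2010).

Davezies, D'Haultfœuille and Mugnier (2023, henceforth DDM), extending an example of Johnson (2004), obtain a moment restriction from $\tau+1$ periods when
$$\frac{F(a)}{1-F(a)}=\sum_{j=1}^{\tau}w_je^{\lambda_ja},\qquad w_j>0,\quad 1=\lambda_1<\dots<\lambda_\tau.\tag{1.2}$$
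Their moment function does not involve the weights $w_j$, so it stays valid when every individual has her own weights. It therefore removes $\tau$ fixed effects $\alpha_{ij}=w_{ij}e^{\lambda_j\gamma_i}$ with only $\tau+1$ periods. One period per effect is the cost in a linear regression with individual coefficients (Chamberlain, 1992). Binary models usually cost more. In a logit with individual polynomial trends, the conditioning argument of Dano, Honoré and Weidner (2025) needs 4 periods for 2 effects and 31 periods for 7 effects. This raises the question we address: *which binary choice models allow $d$ fixed effects to be removed with $d+1$ periods?*

We assume that $p$ is continuously differentiable in $\alpha$ and that $d+4$ covariate values satisfy a rank condition. Our main result is that a moment restriction then exists at every path of length $d+1$ if and only if
$$p(x,\alpha)=\frac{u(x)'\xi(\alpha)}{v(x)'\xi(\alpha)},\qquad u(x),\,v(x),\,\xi(\alpha)\in\mathbb R^{d+1}.\tag{1.3}$$
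On paths satisfying the rank condition, the moment function is a determinant and is unique up to scale. The number $d+4$ cannot be replaced by $d+3$, as a counterexample with $d=2$ shows.

We draw three consequences, under the same smoothness and rank conditions. First, no model has more than $\sum_{k>d}\binom Tk$ independent moment restrictions at a path of length $T$. For $T\ge d+4$, the bound is attained exactly when (1.3) holds on the path. Second, we describe all $(d-1)$-parameter families of error distributions that can be made individual-specific, along with an intercept, using $d+1$ periods. Third, an analytic model not of the form (1.3) has zero information at $T=d+1$ when the covariates have a density and the effects have full support.

DDM prove that their moment condition is efficient for $T=\tau+1=3$ and $\lambda_2\ne2$, and leave longer panels open. We prove efficiency for every $T=\tau+1$, provided that the indices are distinct, the fixed effect has infinite support and $\lambda$ avoids finitely many explicit hyperplanes. We also give the efficient moments for $T>\tau+1$. As an illustration of (1.3), we show that with continuous regressors, four periods identify a nonzero logit slope even when each individual misreports her outcomes at her own unknown rates.

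Our moment restrictions are those of functional differencing (Bonhomme, 2012). That literature mostly starts from a model and looks for its moments, whereas we start from the moments and recover the model. Andersen (1977) does so for a scalar effect, starting from sufficient statistics.

The problem also has a geometric side. Our hypothesis makes the vectors of choice probabilities lie on a multiplicity-free variety (Brion, 2003; Larson, 2026), and (1.3) describes a multiview variety in computer vision. There, our determinant is the Grassmann tensor of Hartley and Schaffalitzky (2009). Multiview varieties are known to be multiplicity-free, and their equations have been studied by Li (2018) and Conca, De Negri and Gorla (2018). The algebra behind the sufficiency of (1.3), and behind the moment count for such models, is thus essentially known. The closest published converse that we know of is due to Ito, Miura and Ueda (2020): with at least $2d-1$ views, multiview varieties are dense in a component of the Hilbert scheme. That result concerns deformations of a general model of the form (1.3). Ours assumes no proximity to such a model.

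Section 2 gives the characterization and Section 3 turns to efficiency. Section 4 treats misreporting, and Section 5 lists open questions. Proofs are in the appendix.

## 2 Differencing out the fixed effects

### 2.1 The model and a determinantal moment condition

We omit the index $i$ and, until Section 3, the common parameters. The covariates $X_t$ take values in an arbitrary set $\mathcal X$. The effects take values in a nonempty open set $\mathcal A\subset\mathbb R^d$, with $d\ge1$.

**Assumption 1.** Given $(X,\alpha)$, the $Y_t$ are independent and satisfy (1.1). For each $x\in\mathcal X$, $p(x,\cdot)$ is continuously differentiable on $\mathcal A$.

For a path $\mathbf x=(x_1,\dots,x_T)\in\mathcal X^T$, the space of moment functions is
$$\mathcal M(\mathbf x):=\big\{m:\{0,1\}^T\to\mathbb R\ :\ \mathbb E[m(Y)\mid X=\mathbf x,\alpha]=0\text{ for all }\alpha\in\mathcal A\big\}.$$
Every function on $\{0,1\}^T$ extends uniquely to a multi-affine polynomial, that is, one of degree at most one in each variable. By conditional independence, $\mathcal M(\mathbf x)$ is the space of multi-affine relations among the functions $p(x_1,\cdot),\dots,p(x_T,\cdot)$.

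We say that $N\geq d$ distinct points of $\mathcal X$ are *in general position* if, for any $d$ of them, the Jacobian determinant of $\alpha\mapsto(p(x_1,\alpha),\dots,p(x_d,\alpha))$ is nonzero on a dense subset of $\mathcal A$. This is the rank condition mentioned above. It says that none of the $d$ effects is redundant. A path of $d$ points in general position has $\mathcal M(\mathbf x)=\{0\}$, so $d+1$ is the smallest length one can hope for.

We call the model *linear-fractional* if there are maps $u,v:\mathcal X\to\mathbb R^{d+1}$ and $\xi:\mathcal A\to\mathbb R^{d+1}\setminus\{0\}$ such that
$$p(x,\alpha)\,v(x)'\xi(\alpha)=u(x)'\xi(\alpha)\quad\text{for all }(x,\alpha),\tag{2.1}$$
and $\{\alpha:v(x)'\xi(\alpha)=0\}$ is nowhere dense for each $x$. For $T=d+1$, let
$$m(y,\mathbf x):=\det\big[u(x_1)-y_1v(x_1),\ \dots,\ u(x_{d+1})-y_{d+1}v(x_{d+1})\big].\tag{2.2}$$

**Proposition 2.1.** *Suppose that Assumption 1 holds and the model is linear-fractional. Then, for all $\mathbf x\in\mathcal X^{d+1}$, $\mathcal M(\mathbf x)\ne\{0\}$ and $m(\cdot,\mathbf x)\in\mathcal M(\mathbf x)$. If the points of $\mathbf x$ are in general position, $m(\cdot,\mathbf x)$ spans $\mathcal M(\mathbf x)$.*

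Taking expectations in (2.2) replaces $y_t$ by $p(x_t,\alpha)$, after which every column is orthogonal to $\xi(\alpha)$. Model (1.2) with individual weights corresponds to $d=\tau$, $\mathcal A=(0,\infty)^\tau$ and
$$\xi=(1,\alpha_1,\dots,\alpha_\tau)',\qquad u(x)=(0,e^{\lambda_1x'\beta_0},\dots,e^{\lambda_\tau x'\beta_0})',\qquad v(x)=u(x)+(1,0,\dots,0)'.\tag{2.3}$$
Then (2.2) is the moment function of DDM, up to sign. Another example is a multinomial logit with $d+1$ alternatives and alternative-specific effects, when one records only whether the choice belongs to a given subset. In general, $u$ and $v$ may have entries of either sign.

### 2.2 Necessary and sufficient conditions

**Assumption 2.** The set $\mathcal X$ contains $d+4$ points in general position.

**Theorem 2.2.** *Suppose that Assumptions 1–2 hold. Then $\mathcal M(\mathbf x)\ne\{0\}$ for all $\mathbf x\in\mathcal X^{d+1}$ if and only if the model is linear-fractional.*

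No regularity in $x$ is needed, so the covariates may be discrete or may label the items of a test. For $d=1$ the result is immediate, because a bi-affine relation makes each $p(x,\cdot)$ a Möbius transform of a reference probability. For $d\ge2$, the relations only make $p(x,\cdot)$ a ratio of multi-affine polynomials in $d$ reference probabilities. Such polynomials have $2^d$ coefficients. The point of the theorem is that one reparametrization of the effects turns all numerators and denominators into linear forms at once.

The proof first builds this reparametrization for $d+2$ covariate values, from linear dependencies among their moment functions. It then shows that the reparametrizations obtained from different sets of values agree. The second part can fail when there are too few values.

**Proposition 2.3.** *Suppose that Assumption 1 holds.*

1. *The equivalence in Theorem 2.2 also holds if $\mathcal X$ consists of $d+2$ points in general position.*
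2. *Let $d=2$, $\mathcal X=\{1,\dots,5\}$, $\mathcal A=\{0<\alpha_1<\alpha_2<1\}$, and let the five choice probabilities be*
$$\alpha_1,\qquad\alpha_2,\qquad\frac{\alpha_1}{\alpha_2},\qquad\frac{1-\alpha_2}{1-\alpha_1},\qquad\frac{\alpha_1(1-\alpha_2)}{\alpha_2(1-\alpha_1)}.$$
*The five points are in general position and $\mathcal M(\mathbf x)\ne\{0\}$ for all $\mathbf x\in\mathcal X^3$, but the model is not linear-fractional.*

These five functions define the exceptional planar web of Bol (1936).

### 2.3 Longer panels

**Theorem 2.4.** *Suppose that Assumption 1 holds, $T\ge d+1$, and $x_1,\dots,x_T$ are in general position.*

1. *We have $\dim\mathcal M(\mathbf x)\le\sum_{k=d+1}^T\binom Tk$.*
2. *If the model is linear-fractional, equality holds. Moreover, $\mathcal M(\mathbf x)$ is spanned by the functions $m(y_J,\mathbf x_J)\,g(y_{-J})$, where $J$ is a set of $d+1$ periods and $g$ is a function of the other outcomes.*
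3. *If equality holds and $T\notin\{d+1,d+3\}$, the model restricted to $\{x_1,\dots,x_T\}$ is linear-fractional.*

For $d=1$ the bound is $2^T-T-1$, the familiar count for the static logit.

### 2.4 Individual-specific error distributions

Now let $Y_t=\mathbf 1\{X_t'\beta_0+\gamma-\varepsilon_t\ge0\}$. Given $(X,\gamma,\eta)$, the $\varepsilon_t$ are i.i.d. with cdf $F(\cdot\,;\eta)$, where $\eta$ is an individual shape parameter in an open set $\mathcal H\subset\mathbb R^{d-1}$. We take the index as the covariate, so that
$$\mathcal X=\mathbb R,\qquad\mathcal A=\mathbb R\times\mathcal H,\qquad p(a,(\gamma,\eta))=F(a+\gamma;\eta).\tag{2.4}$$

**Theorem 2.5.** *Suppose that model (2.4) satisfies Assumptions 1–2. Then $\mathcal M(\mathbf a)\ne\{0\}$ for all $\mathbf a\in\mathbb R^{d+1}$ if and only if there are a real square matrix $M$ of size $d+1$, vectors $b,c\in\mathbb R^{d+1}$ and a map $\zeta:\mathcal H\to\mathbb R^{d+1}$ such that*
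$$F(a;\eta)=\frac{b'e^{aM}\zeta(\eta)}{c'e^{aM}\zeta(\eta)}.\tag{2.5}$$
*Here, for each $\eta$, the denominator is not identically zero in $a$, and (2.5) holds wherever it is nonzero.*

The eigenvalues of $M$ play the role of the exponents in (1.2), and $\zeta(\eta)$ that of the weights. The asymmetry between the two in DDM is therefore necessary: at this panel length the weights may vary across individuals, but $M$ must be common. If $d=1$, (2.5) makes $F$ a Möbius transform of $a$, $\tan(\lambda a)$ or $e^{\lambda a}$. Only the last can be a cdf, and it is then logistic.

## 3 GMM estimation and efficiency

### 3.1 Information bounds

Write $p(x,\alpha;\theta)$, where $\theta$ is a finite-dimensional common parameter with true value $\theta_0$. Individuals are i.i.d. and the distribution of $(X,\alpha)$ is unknown. Let $S_\theta:=\nabla_\theta\ln\mathbb P_\theta(Y\mid X,\alpha)$.

**Assumption 3.** The function $p$ is measurable and takes values in $(0,1)$. On a neighborhood of $\theta_0$, it is continuously differentiable in $\theta$ and $\|S_\theta\|\le C(X)$ for all $(Y,\alpha)$, with $\mathbb E[C(X)^2]<\infty$.

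Define $\mathcal M_0(\mathbf x)$ like $\mathcal M(\mathbf x)$ at $\theta_0$, with $\mathcal A$ replaced by the support in $\mathcal A$ of $\alpha$ given $X=\mathbf x$. The next lemma is a general form of the projection argument in DDM.

**Lemma 3.1.** *Suppose that Assumptions 1 and 3 hold. Let the components of $\mu(\cdot,\mathbf x)$ form a measurably chosen basis of $\mathcal M_0(\mathbf x)$, and let $\Omega(X):=\mathbb E[\mu\mu'\mid X]$ and $\Gamma(X):=\mathbb E[\mu S_{\theta_0}'\mid X]$. The semiparametric information for $\theta_0$ is*
$$I^\star=\mathbb E\big[\Gamma(X)'\Omega(X)^{-1}\Gamma(X)\big],$$
*where the integrand is zero if $\mathcal M_0(X)=\{0\}$.*

If $\mu$ is a moment function at each $\theta$ and is differentiable in $\theta$, then $\Gamma(X)=-\mathbb E[\nabla_{\theta'}\mu\mid X]$. A nonsingular $I^\star$ is then the inverse of the optimal GMM variance of Chamberlain (1987).

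**Theorem 3.2.** *Suppose that Assumptions 1 and 3 hold, $\mathcal X$ is an open subset of a Euclidean space, $\mathcal X$ and $\mathcal A$ are connected, and $p(\cdot,\cdot\,;\theta_0)$ is analytic. Suppose also that some $d$ points are in general position, $X$ has a Lebesgue density, and $\alpha$ has support $\mathcal A$ given $X$, almost surely.*

1. *If the model is linear-fractional at $\theta_0$ and $T\ge d+1$, the basis $\mu$ in Lemma 3.1 can be taken among the functions of Theorem 2.4.2.*
2. *Otherwise, $I^\star=0$ when $T=d+1$.*

The second part is a counterpart, for $d$ effects, of Chamberlain's (2010) zero-information result. In the first part, $I^\star$ may still be singular: whether the moments identify $\theta_0$ depends on how it enters $u$ and $v$.

### 3.2 Generalized logistic errors

We return to the model of DDM, with a scalar effect $\gamma$, common weights $w$ and known $\lambda$.

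**Theorem 3.3.** *Let $p(x,\gamma)=F(x'\beta_0+\gamma)$ with $F$ as in (1.2), and let $T\ge\tau+1$. Suppose that Assumption 1 holds and $\mathbb E\|X\|^2<\infty$. Suppose that, almost surely, the indices $X_t'\beta_0$ are distinct and $\gamma$ has infinite support given $X$. Finally, suppose that*
$$\text{the numbers }k'\lambda,\text{ for }k\in\{0,1,\dots\}^\tau\text{ with }\textstyle\sum_jk_j\le T-1,\text{ are distinct.}\tag{3.1}$$
*Then, whether or not $w$ is known, the information for $\beta_0$ is given by Lemma 3.1, with $\mu$ a basis of the moment functions of Theorem 2.4.2 for model (2.3). In particular, if $T=\tau+1$, $\mu$ is the single moment function of DDM.*

Condition (3.1) excludes finitely many hyperplanes. For $T=\tau+1=3$ it reads $\lambda_2\ne2$, which is the condition in DDM. Under (3.1), robustness to heterogeneous weights has no first-order cost: the moments that are efficient for known, common weights remain valid when the weights differ arbitrarily across individuals.

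## 4 Application to misreported outcomes

Suppose that the true outcome follows a fixed effects logit with $X_t\in\mathbb R^K$. Independently across periods, an individual reports a true 0 as 1 with probability $\rho_0$, and a true 1 as 0 with probability $\rho_1$, where $\rho_0+\rho_1<1$. With $\Lambda$ the logistic cdf,
$$p(x,\alpha)=\rho_0+(1-\rho_0-\rho_1)\Lambda(x'\beta_0+\gamma),\qquad\alpha=(\gamma,\rho_0,\rho_1).\tag{4.1}$$
This is the misclassification model of Hausman, Abrevaya and Scott-Morton (1998), except that the rates are individual-specific and may depend freely on $(X,\gamma)$.

The model is linear-fractional with $d=3$: take $\xi=(\rho_0,(1-\rho_1)e^\gamma,1,e^\gamma)'$, $u=(1,e^{x'\beta_0},0,0)'$ and $v=(0,0,1,e^{x'\beta_0})'$. Writing $e_t:=e^{x_t'b}$, the determinant (2.2) at a candidate slope $b$ is, up to sign,
$$m(y,\mathbf x;b)=(y_1-y_2)(y_3-y_4)(e_1-e_3)(e_2-e_4)-(y_1-y_3)(y_2-y_4)(e_1-e_2)(e_3-e_4).$$
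It expresses the invariance of cross-ratios under Möbius maps.

**Proposition 4.1.** *Let $T=4$ and $\beta_0\ne0$ in (4.1), and suppose that the support of $X$ is compact with nonempty interior in $\mathbb R^{4K}$. Then, for any distribution of $\alpha$ given $X$:*

1. *The nonzero solutions of $\mathbb E[m(Y,X;b)\mid X]=0$ a.s. are $b=\pm\beta_0$. Moreover, $\mathbb E[Y_1-Y_2\mid X]$ has the sign of $(X_1-X_2)'\beta_0$. Hence $\beta_0$ is point identified.*
2. *With $G(X):=\mathbb E[\nabla_bm(Y,X;\beta_0)\mid X]$, the matrix $\mathbb E[G(X)G(X)']$ is nonsingular.*

These are the global and first-order identification conditions used for root-$n$ estimation from conditional moments (Domínguez and Lobato, 2004). Three periods with distinct indices yield no moment restriction, because the Jacobian of the three probabilities is a nonzero multiple of a Vandermonde determinant in the $\Lambda(x_t'\beta_0+\gamma)$.

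## 5 Conclusion

Under Assumptions 1–2, the static binary models in which $d$ fixed effects can be removed at every path of length $d+1$ are the linear-fractional ones. The logit and the generalized logit belong to this class, and one determinant gives the moment condition for all its members.

We have not classified the models whose first moment restriction appears at some $T>d+1$, nor the exceptions with $d+1$ or $d+3$ covariate values. Theorem 3.3 also leaves open the information bound when (3.1) fails.

## References

Andersen, E. B. (1977). Sufficient statistics and latent trait models. *Psychometrika* 42.

Berget, A. (2010). Products of linear forms and Tutte polynomials. *European Journal of Combinatorics* 31.

Bol, G. (1936). Über ein bemerkenswertes Fünfgewebe in der Ebene. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg* 11.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80.

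Brion, M. (2003). Multiplicity-free subvarieties of flag varieties. *Contemporary Mathematics* 331.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. *Econometrica* 78.

Conca, A., E. De Negri and E. Gorla (2018). Cartwright–Sturmfels ideals associated to graphs and linear spaces. *Journal of Combinatorial Algebra* 2.

Dano, K., B. E. Honoré and M. Weidner (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

Davezies, L., X. D'Haultfœuille and M. Mugnier (2023). Fixed effects binary choice models with three or more periods. *Quantitative Economics* 14. arXiv:2009.08108.

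Domínguez, M. A. and I. N. Lobato (2004). Consistent estimation of models defined by conditional moment restrictions. *Econometrica* 72.

Geramita, A. V., B. Harbourne and J. Migliore (2013). Star configurations in $\mathbb P^n$. *Journal of Algebra* 376.

Hartley, R. and F. Schaffalitzky (2009). Reconstruction from projections using Grassmann tensors. *International Journal of Computer Vision* 83.

Hausman, J. A., J. Abrevaya and F. M. Scott-Morton (1998). Misclassification of the dependent variable in a discrete-response setting. *Journal of Econometrics* 87.

Ito, A., M. Miura and K. Ueda (2020). Projective reconstruction in algebraic vision. *Canadian Mathematical Bulletin* 63. arXiv:1710.06205.

Johnson, E. G. (2004). Identification in discrete choice models with fixed effects. Working paper.

Larson, M. (2026). F-rationality of multiplicity-free subvarieties. arXiv:2608.16999.

Li, B. (2018). Images of rational maps of projective spaces. *International Mathematics Research Notices*.

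Rasch, G. (1960). *Probabilistic Models for Some Intelligence and Attainment Tests*. Danish Institute for Educational Research.

van der Vaart, A. W. (2000). *Asymptotic Statistics*. Cambridge University Press.

## A Proofs of the results

We use three lemmas. The first adapts the deletion–contraction argument for products of linear forms (see Berget, 2010). The second is a known property of star configurations (Geramita, Harbourne and Migliore, 2013).

Let $\nu(T,d):=\sum_{k=0}^d\binom Tk$. For functions $g_1,\dots,g_T$, let $r(g_1,\dots,g_T)$ be the dimension of the span of the $2^T$ products $\prod_{t\in J}g_t$. Then $\dim\mathcal M(\mathbf x)=2^T-r(p(x_1,\cdot),\dots,p(x_T,\cdot))$. By continuity, this is unchanged if $\mathcal A$ is replaced by a dense open subset.

**Lemma A.1.** *Let $g_1,\dots,g_T$ be $C^1$ on a nonempty open subset of $\mathbb R^d$, with any $\min(T,d)$ of their gradients linearly independent at every point. Then $r(g_1,\dots,g_T)\ge\nu(T,d)$. If $T,d\ge1$, then also*
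$$r(g_1,\dots,g_T)\ge r(g_1,\dots,g_{T-1})+\nu(T-1,d-1).\tag{A.1}$$

*Proof.* We use induction on $T$. The cases $T=0$ and $d=0$ are trivial. Otherwise, restrict the span of the products to a small piece of a level set $\{g_T=c\}$, parametrized by an open subset of $\mathbb R^{d-1}$. The restrictions of $g_1,\dots,g_{T-1}$ satisfy the hypothesis, so the image has dimension at least $\nu(T-1,d-1)$. The kernel contains $g_T-c$ times the span of the products of $g_1,\dots,g_{T-1}$. This space has dimension $r(g_1,\dots,g_{T-1})$, because $g_T\neq c$ on a dense set. This proves (A.1), and Pascal's rule gives the first claim. ∎

**Lemma A.2.** *Let $\ell_1,\dots,\ell_n$, $n\ge d$, be linear forms on a $d$-dimensional space over an infinite field, any $d$ of them independent. Let $0\le c\le d-1$. A homogeneous polynomial of degree at most $n-c$ that vanishes on $\bigcap_{i\in I}\ker\ell_i$ whenever $|I|=c$ is zero.*

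*Proof.* The case $c=0$ is clear. If $c\ge1$, induction on $c$ inside $\ker\ell_i$ shows that the polynomial vanishes on each $\ker\ell_i$. It is thus divisible by $n$ pairwise nonproportional linear forms, while its degree is less than $n$. ∎

For $f\in\mathbb R(z_1,\dots,z_d)$, let $f_j(h)$ be the $j$-th derivative of $\epsilon\mapsto f(z+\epsilon h)$ at $0$. Define $\Sigma_f(h):=2f_1(h)f_3(h)-3f_2(h)^2$. This is a quartic form in $h$ with coefficients in $\mathbb R(z)$.

**Lemma A.3.** *If $\Sigma_f=0$, then $f$ is a ratio of two affine functions of $z$.*

*Proof.* Treat $z$ and $h$ as indeterminates. Replacing $z$ by $z+\epsilon h$ shows that $\varphi(\epsilon):=f(z+\epsilon h)$ satisfies $2\varphi'\varphi'''=3\varphi''^2$. So $\varphi$ is constant or has zero Schwarzian derivative. In both cases it is a ratio of polynomials of degree at most one in $\epsilon$.

Write $f=P/Q$ in lowest terms. The substitution $z\mapsto z+\epsilon h$ is an automorphism of $\mathbb R[z,h,\epsilon]$. Hence $P(z+\epsilon h)$ and $Q(z+\epsilon h)$ are coprime in this ring, and by Gauss's lemma in $\mathbb R(z,h)[\epsilon]$. Their degrees in $\epsilon$ are $\deg P$ and $\deg Q$, which are therefore at most one. ∎

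### A.1 Proposition 2.1

Write $u_t,v_t$ for $u(x_t),v(x_t)$. The polynomial $f(s):=\det[u_t-s_tv_t]_t$ is multi-affine. At $s_t=p(x_t,\alpha)$ all columns are orthogonal to $\xi(\alpha)\ne0$, so $m(\cdot,\mathbf x)\in\mathcal M(\mathbf x)$.

The polynomial $f$ may be zero. To obtain a nonzero relation, take $u_t^n\to u_t$ with $\det[u_t^n]_t\ne0$. The corresponding polynomials $f^n$ are nonzero. Normalize them to unit norm and let $f^\infty\ne0$ be a limit point. On the dense set of $\alpha$ where all $v_t'\xi(\alpha)$ are nonzero, $f^n$ vanishes at $s_t=u_t^{n\prime}\xi(\alpha)/v_t'\xi(\alpha)$. Hence $f^\infty$ vanishes at $(p(x_t,\alpha))_t$ on that set, and by continuity for all $\alpha$.

Now let the points be in general position. Put $\phi_t(\zeta):=u_t'\zeta/v_t'\zeta$ on the set of $\zeta\in\mathbb R^{d+1}$ where all $d+1$ denominators are nonzero. The range of $(\phi_1,\dots,\phi_d)$ contains a nonempty open set. By Sard's theorem, its differential has rank $d$ at some $\zeta$. The gradients are proportional to $u_t-\phi_t(\zeta)v_t$, so these $d$ vectors form a basis of $\zeta^\perp$. If $s_t=\phi_t(\zeta)$ for $t\le d$ and $s_{d+1}\ne\phi_{d+1}(\zeta)$, the last column is not in $\zeta^\perp$, and $f(s)\ne0$. Finally, $\dim\mathcal M(\mathbf x)\le1$ by Lemma A.1.

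### A.2 Theorem 2.2

Sufficiency follows from Proposition 2.1. For necessity, let $\mathcal S=\{1,\dots,d+4\}$ label the points in Assumption 2, and let $q(\alpha):=(p(1,\alpha),\dots,p(d,\alpha))$. The map $q$ is a local diffeomorphism on a dense open set. Hence every nonzero polynomial in $q(\alpha)$ is nonzero on a dense open set. We may therefore view the field of rational functions $\mathbb K:=\mathbb R(q_1,\dots,q_d)$ as a field of functions of $\alpha$, two functions being identified when they agree on a dense open set.

A nonzero element of $\mathcal M(1,\dots,d,x)$ reads $D(q)\,p(x,\cdot)=N(q)$, with $N$ and $D$ multi-affine. Here $D\ne0$, since otherwise $N=0$ too. Thus $p(x,\cdot)$ is an element $R_x$ of $\mathbb K$. By general position and the chain rule, any $d$ of the $R_i$, $i\in\mathcal S$, have linearly independent differentials and are algebraically independent. The preceding argument applies to any such $d$ points, and gives:

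$(\ast)$ For $B\subset\mathcal S$ with $|B|=d$ and any $x\in\mathcal X$, $R_x$ is a ratio of multi-affine polynomials in $(R_i)_{i\in B}$. In particular, $(R_i)_{i\in B}$ generates $\mathbb K$.

Let $k$ be a field with $\mathbb R\subset k\subset\mathbb K$, over which $\mathbb K$ has transcendence degree $e$. A $k$-linear subspace $L\subset\mathbb K$ *represents* $f$ if $f$ is a ratio of two elements of $L$. If the elements represented by $L$ generate $\mathbb K$ over $k$, then $\dim_kL\ge e+1$. If moreover equality holds, we call $L$ a *$k$-frame*. These notions are unchanged when $L$ is multiplied by a nonzero element of $\mathbb K$. So an $\mathbb R$-frame can be normalized to $\operatorname{span}(1,z_1,\dots,z_d)$, with $\mathbb K=\mathbb R(z)$. We seek an $\mathbb R$-frame representing every $R_x$.

**First step: any $d+2$ of the $R_i$, $i\in\mathcal S$, are represented by a common $\mathbb R$-frame.**

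Label them $R=(R_1,\dots,R_{d+2})$. For each $i$, let $f_i(s_1,\dots,s_{d+2})$ be a nonzero multi-affine polynomial that does not involve $s_i$ and satisfies $f_i(R)=0$. By algebraic independence, $f_i$ involves every $s_j$ with $j\ne i$. Then $\partial_jf_i$ is a nonzero polynomial in $d$ variables, so
$$\partial_jf_i(R)\ne0\quad\text{for all }i\ne j.\tag{A.2}$$

The $2d+4$ polynomials $f_i$ and $s_if_i$ are multi-affine relations among the $R_i$. By Lemma A.1, such relations form a space of dimension at most $d+3$. So these polynomials satisfy at least $d+1$ independent linear identities. Stacking $d+1$ of them gives vectors $u_i,v_i\in\mathbb R^{d+1}$, which together span $\mathbb R^{d+1}$, such that
$$\sum_{i=1}^{d+2}f_i(s)\,(u_i-s_iv_i)=0\quad\text{identically in }s.\tag{A.3}$$

Differentiating in $s_j$ and setting $s=R$ yields $\sum_{i\ne j}\partial_jf_i(R)(u_i-R_iv_i)=0$. By (A.2), the relations for $j=1$ and $j=2$ are linearly independent. Hence the $d+2$ vectors $u_i-R_iv_i\in\mathbb K^{d+1}$ have rank at most $d$. There is thus a nonzero $\xi\in\mathbb K^{d+1}$ with $u_i'\xi=R_i\,v_i'\xi$ for all $i$.

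It remains to show that every $\delta_i:=v_i'\xi$ is nonzero. They are not all zero, because the $u_i$ and $v_i$ span $\mathbb R^{d+1}$. Multiplying (A.3) by $\xi$ gives $\sum_i\delta_i(s_i-R_i)f_i(s)=0$ in $\mathbb K[s]$. Applying $\partial_i\partial_j$ at $s=R$, for $i\neq j$, we get
$$\delta_i\,\partial_jf_i(R)+\delta_j\,\partial_if_j(R)=0.$$
By (A.2), if one $\delta_i$ were zero, all would be. So the real span of the coordinates of $\xi$ represents each $R_i$. Its dimension is at most $d+1$, and by $(\ast)$ it is a frame.

**Second step: a criterion for representability.**

Let $L=\operatorname{span}(1,z_1,\dots,z_d)$ be an $\mathbb R$-frame representing $(R_i)_{i\in S}$, where $S\subset\mathcal S$ and $|S|\ge d$. Let $0\le c\le d-1$. For $I\subset S$ with $|I|=c$, put $k_I:=\mathbb R(R_i:i\in I)$ and let $L_I$ be the $k_I$-span of $L$. We prove two claims.

(a) $L_I$ is a $k_I$-frame.

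(b) If $|S|\ge c+4$ and $f\in\mathbb K$ is represented by $L_I$ for every $I\subset S$ with $|I|=c$, then $L$ represents $f$.

For (a), let $\xi=(1,z')'$ and write $R_i=u_i'\xi/v_i'\xi$. Then $(u_i-R_iv_i)'\xi=0$ and $(u_i-R_iv_i)'\,d\xi=(v_i'\xi)\,dR_i$. The $dR_i$, $i\in I$, are linearly independent, so the vectors $u_i-R_iv_i$ are too. They give $c$ independent $k_I$-linear relations among the coordinates of $\xi$. Thus $\dim_{k_I}L_I\le d+1-c$. Since $\mathbb K$ has transcendence degree $d-c$ over $k_I$, (a) follows.

For (b), view each $dR_i$ as a linear form on $\mathbb K^d$, in the coordinates $z$. Let $h\in\mathbb K^d$ satisfy $dR_i(h)=0$ for all $i\in I$. The substitution $g(z)\mapsto g(z+\epsilon h)$ is a field homomorphism $\sigma:\mathbb K\to\mathbb K(\epsilon)$. For $i\in I$, $\sigma(R_i)$ is a ratio of affine functions of $\epsilon$ with zero derivative at $0$, so $\sigma(R_i)=R_i$. Hence $\sigma$ fixes $k_I$ and maps $L_I$ to affine functions of $\epsilon$. It follows that $\sigma(f)$ is a ratio of such functions, and $\Sigma_f(h)=0$.

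The quartic $\Sigma_f$ therefore vanishes on $\bigcap_{i\in I}\ker dR_i$ for every $I$ of size $c$. Lemma A.2 gives $\Sigma_f=0$, and Lemma A.3 gives (b).

**Third step: one $\mathbb R$-frame represents all the $R_i$, $i\in\mathcal S$.**

If $d=1$, $\operatorname{span}(1,R_1)$ does so by $(\ast)$. Let $d\ge2$. Choose $S\subset\mathcal S$ with $|S|=d+2$, and let $L$ be a frame for $S$ given by the first step. By (b) with $c=d-2$, it suffices to show that $L_I$ represents the two remaining functions whenever $I\subset S$ and $|I|=d-2$.

Fix such an $I$ and write $k=k_I$. Relabel so that $S\setminus I=\{1,2,3,4\}$ and $\mathcal S\setminus S=\{5,6\}$. Let $U_i:=\operatorname{span}_k(1,R_i)$ for $i=1,2$, and $V:=\operatorname{span}_k(1,R_1,R_2,R_1R_2)$. We identify $V$ with the forms of bidegree $(1,1)$ on $\mathbb P^1\times\mathbb P^1$. For $\omega\in\mathbb P^1(k)^2$, let $V_\omega\subset V$ be the three-dimensional space of forms vanishing at $\omega$.

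Every $k$-frame representing $R_1$ and $R_2$ is a multiple of some $V_\omega$. Indeed, it has dimension three and contains two planes $g_1U_1$ and $g_2U_2$. These share a nonzero element $g=g_1\ell_1=g_2\ell_2$, with $\ell_i\in U_i$. After multiplication by $\ell_1\ell_2/g$, the frame contains $\ell_2U_1+\ell_1U_2$. This space is $V_\omega$, where $\omega_i$ is the zero of $\ell_i$ in $\mathbb P^1(k)$.

For $j\in\{3,4,5,6\}$, $(\ast)$ gives $R_j=N_j/D_j$ with $N_j,D_j\in V$. By algebraic independence, $R_j$ belongs to neither $k(R_1)$ nor $k(R_2)$. So the forms $N_j$ and $D_j$ are coprime, and they are unique up to a common scalar. Let $Z_j$ be the set of their common zeros in $\mathbb P^1(k)^2$. By Bézout's theorem, $|Z_j|\le2$. By uniqueness,
$$V_\omega\text{ represents }R_j\iff\omega\in Z_j.\tag{A.4}$$

For distinct $i,j\in\{3,4,5,6\}$, the set $Z_i\cap Z_j$ has exactly one point. It is nonempty by the first step applied to $I\cup\{1,2,i,j\}$, together with (a) and (A.4). Suppose it contained two points $\omega\neq\omega'$. The two-dimensional space $V_\omega\cap V_{\omega'}$ would then equal both $\operatorname{span}_k(N_i,D_i)$ and $\operatorname{span}_k(N_j,D_j)$. This would give $R_j\in k(R_i)$, contradicting algebraic independence.

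It follows that $Z_3,\dots,Z_6$ have a common point. This is clear if one of them is a singleton. Otherwise they are four distinct, pairwise adjacent edges of a graph. Pairwise adjacent edges form a star or a triangle, and a triangle has only three edges.

Finally, $L_I$ represents $R_1,\dots,R_4$, so it is a multiple of $V_\omega$ with $\{\omega\}=Z_3\cap Z_4$. This $\omega$ must be the common point. By (A.4), $L_I$ represents $R_5$ and $R_6$.

**Fourth step: this frame represents every $R_x$ and is unique up to a multiple.**

Let $I\subset\mathcal S$ with $|I|=d-1$, and take $j\in\mathcal S\setminus I$. By (a), $L_I$ has dimension two. It represents $R_j\notin k_I$, so it is a multiple of $\operatorname{span}_{k_I}(1,R_j)$. By $(\ast)$ with $B=I\cup\{j\}$, it represents $R_x$. Then (b), with $S=\mathcal S$ and $c=d-1$, shows that $L$ represents $R_x$.

Let $\tilde L$ be another $\mathbb R$-frame representing $(R_i)_{i\in\mathcal S}$. For each $I$ as above, $\tilde L_I$ is also a multiple of $\operatorname{span}_{k_I}(1,R_j)$. By (b), $L$ represents everything that $\tilde L$ represents. Rescale $\tilde L$ so that it consists of polynomials in $z$ with no common factor. Given a nonzero $P\in\tilde L$, the multiples of each irreducible factor of $P$ form a proper subspace of $\tilde L$. So some nonzero $Q\in\tilde L$ is coprime to $P$. As $P/Q$ is a ratio of affine functions, $\deg P\le1$. Thus $\tilde L\subset L$, and the two spaces have the same dimension.

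**Fifth step: conclusion.**

Rescale $L$ so that it has a basis $\xi^0$ of polynomials in $q$, and view $\xi^0$ as a continuous function of $\alpha$. For each $x$, choose $u(x),v(x)\in\mathbb R^{d+1}$ with $R_x=u(x)'\xi^0/v(x)'\xi^0$ in $\mathbb K$. By continuity, (2.1) holds for all $\alpha$ with $\xi^0$ in place of $\xi$. Moreover, $v(x)'\xi^0$ is nonzero on a dense open set.

Set $\xi(\alpha)=\xi^0(\alpha)$ when this vector is nonzero. Otherwise, choose $\alpha_n\to\alpha$ with $\xi^0(\alpha_n)\ne0$, and let $\xi(\alpha)$ be a limit point of $\xi^0(\alpha_n)/\|\xi^0(\alpha_n)\|$. Equation (2.1) passes to the limit for every $x$.

### A.3 Proposition 2.3

**Part 1.** Sufficiency is Proposition 2.1. For necessity, the first and fifth steps above apply with $\mathcal S=\mathcal X$.

**Part 2.** Call the five functions $R_1,\dots,R_5$. Any two of them generate $\mathbb R(\alpha_1,\alpha_2)$. This is immediate for pairs containing $R_1$ or $R_2$. For the other pairs, use $R_5=R_3R_4$ and $\alpha_2=(1-R_4)/(1-R_3R_4)$. So the points are in general position. Moreover, the irreducible relation among any three of the functions has degree one in each, and is thus a moment function. A path with $x_s=x_t$ has the moment function $y_s-y_t$.

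Suppose that (2.1) held. By the proof of Proposition 2.1, the vectors $u(i)-s_iv(i)$, $i=1,2$, are independent for some $s\in\mathbb R^2$. So the cross product of $u(1)-\alpha_1v(1)$ and $u(2)-\alpha_2v(2)$ is a nonzero polynomial vector, and $\xi(\alpha)$ is proportional to it on a dense open set. Its coordinates span a frame representing all five functions. As in the third step above, this frame is a multiple of some $V_\omega$, and $\omega\in Z_3\cap Z_4\cap Z_5$. But
$$Z_3=\{(0,0),(\infty,\infty)\},\qquad Z_4=\{(1,1),(\infty,\infty)\},\qquad Z_5=\{(0,0),(1,1)\}$$
have no common point.

### A.4 Theorem 2.4

**Part 1.** Apply Lemma A.1 on the dense open set where all the Jacobians are nonzero.

**Part 2.** For $|J|=d+1$, let $f_J$ be the determinant polynomial for the periods in $J$. It is nonzero by Proposition 2.1. Choose $c\in\mathbb R^T$ with $f_J(c_J)\ne0$ for all $J$. For each set $U$ of at least $d+1$ periods, pick $J\subset U$ and form
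$$f_J(s_J)\prod_{t\notin U}(s_t-c_t).$$
These polynomials belong to $\mathcal M(\mathbf x)$. Their lowest-order terms at $c$ are nonzero multiples of distinct monomials in $s-c$, so they are linearly independent. Their number equals the bound in Part 1.

**Part 3.** Equality means that $r=\nu(T,d)$. By (A.1) and the lower bound of Lemma A.1, deleting any period leaves $r=\nu(T-1,d)$. Repeating this, any $d+1$ periods have $r=2^{d+1}-1$, and so have a nonzero moment function. Paths with a repeated point have one as well. Theorem 2.2 applies if $T\ge d+4$, and Proposition 2.3.1 applies if $T=d+2$.

### A.5 Theorem 2.5

Suppose that (2.5) holds. Then (2.1) holds with $\xi(\gamma,\eta)=e^{\gamma M}\zeta(\eta)$ and
$$u(a)=e^{aM'}b,\qquad v(a)=e^{aM'}c.\tag{A.5}$$
For each $\eta$, the denominators have isolated zeros in $\gamma$. Any $d+1$ of them are thus simultaneously nonzero on a dense set. This is all that the proof of Proposition 2.1 uses to obtain $\mathcal M(\mathbf a)\ne\{0\}$.

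For the converse, we use the notation of Section A.2, with $R_a$ now indexed by $a\in\mathbb R$. The shift $\gamma\mapsto\gamma+s$ sends $R_a$ to $R_{a+s}$. These elements generate $\mathbb K$, so the shift defines an automorphism $\sigma_s$ of $\mathbb K$. Then $\sigma_sL$ is a frame representing every $R_a$. By uniqueness,
$$\sigma_s\xi^0=g_s\,C_s\,\xi^0$$
for some nonzero $g_s\in\mathbb K$ and some invertible real matrix $C_s$.

The matrix $C_s$ is unique up to a scalar. Indeed, if $C\xi^0=g\xi^0$, then $g\in\mathbb K$ is a root of the characteristic polynomial of $C$, hence a real constant. The coordinates of $\xi^0$ are linearly independent, so $C$ is scalar. Therefore $s\mapsto[C_s]$ is a homomorphism from $\mathbb R$ to $\mathrm{PGL}_{d+1}(\mathbb R)$.

This homomorphism is continuous. To see it, note that by continuity of $\xi^0$, the vectors $\xi^0(\gamma+s,\eta)$ and $C_s\xi^0(\gamma,\eta)$ are linearly dependent at every $(\gamma,\eta)$. Each nonzero linear form in $\xi^0$ is nonzero on a dense open set. So we can choose $d+2$ points of $\mathcal A$ whose images under $\xi^0$ form a projective basis. For small $s$, $[C_s]$ maps this basis to the images of the shifted points, which converge to it as $s\to0$. Hence $[C_s]$ converges to the identity.

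A continuous homomorphism from $\mathbb R$ to a Lie group is a one-parameter subgroup, so $[C_s]=[e^{sM}]$ for some real $M$. Write $R_0=b'\xi^0/c'\xi^0$. Then $R_a=\sigma_aR_0=b'e^{aM}\xi^0/c'e^{aM}\xi^0$, and we may use (A.5) in the fifth step of Section A.2. With $\zeta(\eta):=\xi(0,\eta)\ne0$, (2.1) becomes
$$F(a;\eta)\,c'e^{aM}\zeta(\eta)=b'e^{aM}\zeta(\eta).$$
If the denominator vanished for all $a$, so would the numerator, and $\zeta(\eta)$ would be orthogonal to all $u(a)$ and $v(a)$. A proper subspace of $L$ would then represent all the $R_a$. This is impossible, because they generate $\mathbb K$.

### A.6 Lemma 3.1

Consider submodels in which $\theta$ varies and the distribution of $(X,\alpha)$ is multiplied by $1+\epsilon h$, with $h$ bounded and of mean zero. By Assumption 3, the model for $(Y,X,\alpha)$ is differentiable in quadratic mean. The same then holds for $(Y,X)$, with scores $\mathbb E[S_{\theta_0}\mid Y,X]$ and $\mathbb E[h\mid Y,X]$ (van der Vaart, 2000, Lemmas 7.6 and 25.34). Bounded functions are dense in $L^2$, so the latter scores are dense in the nuisance tangent space.

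A square-integrable, mean-zero function $\psi(Y,X)$ is orthogonal to this space if and only if $\mathbb E[\psi\mid X,\alpha]=0$ a.s. By continuity in $\alpha$, this means that $\psi(\cdot,X)\in\mathcal M_0(X)$ a.s. The efficient score is the projection of $\mathbb E[S_{\theta_0}\mid Y,X]$ on these functions. The matrix $\Omega(X)$ is nonsingular, since every outcome has positive probability. Projecting conditionally on $X$ gives $\Gamma(X)'\Omega(X)^{-1}\mu(Y,X)$, whose variance is $I^\star$.

### A.7 Theorem 3.2

The Jacobian determinant is analytic in $(x_1,\dots,x_d,\alpha)$ and is not identically zero. So for almost every $(x_1,\dots,x_d)$, it is a nonzero analytic function of $\alpha$. Hence, for each $N\geq d$, almost every $N$-tuple is in general position. In particular, Assumption 2 holds and $X$ is in general position a.s. The support condition gives $\mathcal M_0(X)=\mathcal M(X)$ a.s. Part 1 now follows from Theorem 2.4.

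For Part 2, $\mathcal M(\mathbf x)\ne\{0\}$ if and only if $\det[\mathbb P(Y=y\mid\mathbf x,\alpha_j)]_{y,j}=0$ for all $\alpha_1,\dots,\alpha_{2^T}\in\mathcal A$. Each such determinant is analytic on the connected set $\mathcal X^T$. By Theorem 2.2, one of them is not identically zero when $T=d+1$. It is then nonzero almost everywhere. Thus $\mathcal M(X)=\{0\}$ a.s., and $I^\star=0$.

### A.8 Theorem 3.3

Assumption 3 holds because $\|S_\beta\|\le\lambda_\tau\sum_t\|X_t\|$. Fix $\mathbf x$ with distinct indices $a_t=x_t'\beta_0$, such that $\gamma$ has infinite support given $X=\mathbf x$. In model (2.3), the odds are $\ell_t(\alpha):=\sum_j\alpha_je^{\lambda_ja_t}$. A nontrivial real combination of $n$ distinct real exponentials has at most $n-1$ real zeros (DDM, Lemma A.1). So all $\tau\times\tau$ minors of $(e^{\lambda_ja_t})$ are nonzero, and $\mathbf x$ is in general position for (2.3).

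For $\psi:\{0,1\}^T\to\mathbb R$, define the polynomial
$$Q(\alpha):=\sum_y\psi(y)\prod_{t:\,y_t=1}\ell_t(\alpha).$$
Then $\psi$ is a moment function for (2.3) if and only if $Q=0$. It belongs to the space $\mathcal M_0(\mathbf x)$ of the scalar-effect model if and only if $Q(w_1e^{\lambda_1\gamma},\dots,w_\tau e^{\lambda_\tau\gamma})=0$ on the support of $\gamma$.

Suppose the latter. This combination of exponentials has infinitely many zeros, so the coefficient of each distinct exponent is zero. The exponent $T\lambda_\tau$ arises only from the monomial $\alpha_\tau^T$, whose coefficient is a positive multiple of $\psi(1,\dots,1)$. Hence $\psi(1,\dots,1)=0$ and $\deg Q\le T-1$. By (3.1), the remaining monomials give distinct exponents, so $Q=0$.

The two spaces of moment functions therefore coincide. Lemma 3.1 and Theorem 2.4 give the result for known $w$. These functions have conditional mean zero for every $w$, so they are orthogonal to the score for $w$. Adding that score to the nuisance tangent space leaves the efficient score unchanged.

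### A.9 Proposition 4.1

Let $e_t^0:=e^{x_t'\beta_0}$. From (4.1),
$$p(x_s,\alpha)-p(x_t,\alpha)=\frac{(1-\rho_0-\rho_1)\,e^\gamma\,(e_s^0-e_t^0)}{(1+e^\gamma e_s^0)(1+e^\gamma e_t^0)}.$$
This proves the claim on signs. It also gives $\mathbb E[m(Y,X;b)\mid X]=\kappa(X)\Delta(X;b)$, where
$$\kappa(\mathbf x):=\mathbb E\Big[\frac{(1-\rho_0-\rho_1)^2e^{2\gamma}}{\prod_t(1+e^\gamma e_t^0)}\,\Big|\,X=\mathbf x\Big],\qquad\Delta(\mathbf x;b):=m\big((e_t^0)_t,\mathbf x;b\big).$$
We have $0<\kappa\le1/(e_1^0e_2^0)$. The function $\Delta$ and its derivatives are analytic in $\mathbf x$. If one of them vanishes a.s., it vanishes on the support of $X$, and therefore on $\mathbb R^{4K}$.

**Part 1.** Let $b\ne0$ and $\Delta(\cdot\,;b)=0$. If $h'b=0$, setting $x_1=h$ and $x_2=0$ gives
$$(e^{h'\beta_0}-1)(e_3^0-e_4^0)(1-e_3)(1-e_4)=0\quad\text{for all }x_3,x_4.$$
Hence $h'\beta_0=0$. It follows that $b=c\beta_0$ with $c\ne0$. The identity $\Delta=0$ now says that $z\mapsto z^c$ preserves cross-ratios on $(0,\infty)$. This holds if and only if the map is Möbius, that is, $c=\pm1$. Since $(X_1-X_2)'\beta_0\neq0$ with positive probability, the sign condition selects $c=1$.

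**Part 2.** Suppose that $h'G(X)=0$ a.s., so that $h'\nabla_b\Delta(\mathbf x;\beta_0)=0$ for all $\mathbf x$. When the indices are distinct, this says that
$$\ln\left|\frac{(e_1-e_2)(e_3-e_4)}{(e_1-e_3)(e_2-e_4)}\right|$$
has zero derivative at $b=\beta_0$ in the direction $h$. With $\chi(z):=z'h\,\coth(z'\beta_0/2)$, this reads
$$\chi(x_1-x_2)+\chi(x_3-x_4)=\chi(x_1-x_3)+\chi(x_2-x_4).$$
Differentiating in $x_1$ and then in $x_2$ shows that $\chi$ is affine on the half-space $\{z'\beta_0>0\}$. If $h\ne0$, choose $z$ in this half-space with $z'h\ne0$. Then $s\mapsto s\coth(s\,z'\beta_0/2)$ would be affine on $(0,\infty)$, which is false. Hence $h=0$.
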